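# Query Strategies for Evading Gaussian-Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel machines are a standard choice of detector, and an adversary typically sees only their decisions. Nelson et al. (2010) showed that convex-inducing classifiers can be evaded at near-minimal $\ell_1$ cost with few membership queries, and asked whether this extends to support vector machines (SVMs). We answer the question for the Gaussian kernel. We prove that an SVM with nonzero bias is stably determined by an arbitrarily small piece of its decision boundary. This yields an algorithm that recovers every support vector and weight from labels alone, and hence achieves near-optimal evasion under every $\ell_p$ cost. Its worst-case running time is polynomial in the dimension, the number of bits of precision, and the number, spread and inverse separation of the support vectors. When computation is unrestricted, $B$ queries identify any such SVM that has a $B$-bit description. In contrast, evasion needs exponentially many queries if the bias is zero or the kernel is a cubic polynomial.

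**Keywords:** Query Algorithms, Evasion, Model Extraction, Support Vector Machines

## 1. Introduction

A learned filter for spam, fraud or malware usually keeps its parameters private, but it cannot hide its decisions. An adversary can submit instances, note which ones are blocked, and search for the cheapest modification of an attack that gets through. A designer therefore needs to know how much these decisions reveal.

Lowd and Meek (2005) formalized this as the near-optimal evasion problem and solved it for linear classifiers. Nelson et al. (2010) extended the theory to classifiers with one convex class. The first of the broader open problems in their conclusion asks whether near-optimal evasion is possible for SVMs, whose feature space may be infinite-dimensional.

There is reason to expect a negative answer. The negative class of a Gaussian-kernel SVM can have many components. The cheapest evading instance may lie in a small island that fills an exponentially small fraction of the search region and is far from every negative instance the adversary knows.

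We show that such an island cannot be hidden when the bias is nonzero. Given one instance of each class, the adversary performs binary searches along lines close to the segment that joins them. From the results it computes the entire classifier in polynomial time (Theorem 3). Since support vectors are training examples, it also recovers part of the training set.

After reviewing earlier work, we fix the model in Section 2. Section 3 presents the algorithms, together with a lower bound showing that the scale of the classifier must enter their complexity. Section 4 treats kernel classifiers that cannot be evaded efficiently, and Section 5 lists open problems. The longer proofs are in the appendices.

### 1.1 Related Work

The closest theoretical work is that of Nelson et al. (2010), from whom we take the problem and the device of searching along many lines. Our results differ from theirs in three respects.

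- Neither class needs to be convex, or even connected.
- One set of queries serves every cost. For a convex positive class, they prove exponential lower bounds for $\ell_p$ costs with $p>1$.
- We recover the classifier itself, whereas their algorithms are designed to avoid reverse engineering.

Earlier attacks on Gaussian-kernel SVMs are empirical. Biggio et al. (2013) apply gradient descent to the classifier or a surrogate, which may end in a local minimum. Tramèr et al. (2016) note that the Lowd–Meek attack does not apply because the feature space is infinite-dimensional, and instead retrain a model on queried labels. Chandrasekaran et al. (2020) refine this with active learning. These methods aim at agreement on most inputs, which does not exclude a missed island. Carlini et al. (2025) extract ReLU networks from labels by finding bends in a piecewise linear boundary, a structure that is absent here. We know of no earlier worst-case polynomial guarantee for label-only extraction or near-optimal evasion of Gaussian-kernel SVMs.

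Several ingredients are borrowed. Matching estimates across nearby random projections follows Kalai et al. (2010). Frequency estimation with a Gaussian window is standard, as is halving a finite hypothesis class (see Angluin, 1988). The use of Brownian motion in function theory is classical (Davis, 1979). The new ingredient is Theorem 1. It is related in spirit to the functional transcendence theorem of Ax (1971) and to growth estimates on transcendental curves (Coman and Poletsky, 2007), but its proof uses neither.

## 2. Problem Setup

Instances are points of $\mathbb R^D$ with $D\ge2$, and $\delta_d$ is the $d$-th coordinate vector. A score function $f$ labels $x$ *positive* if $f(x)>0$ and *negative* otherwise. A *membership query* returns the label of any chosen point. The adversary knows a target $x^A$ with $f(x^A)>0$ and an instance $x^-$ with $f(x^-)<0$.

### 2.1 Adversarial Cost

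The cost $A(x)$ is a weighted $\ell_p$ distance from $x^A$, with positive weights and $0<p\le\infty$. The *minimal adversarial cost* (MAC) is the infimum of $A$ over the negative class. An *$\epsilon$-IMAC* is a negative instance of cost at most $(1+\epsilon)\,\mathrm{MAC}$.

### 2.2 Gaussian-Kernel Classifiers

We study score functions

$$f(x)=b+\sum_{j=1}^m\alpha_j\exp\left(-\gamma\|x-a_j\|^2\right),\qquad b\neq0,\quad m\ge2, \tag{1}$$

with distinct *support vectors* $a_j$ and nonzero real weights $\alpha_j$. We call every such function an SVM, however it was trained. (For $m=1$ one class is a ball, so the classifier is convex-inducing.) We scale $f$ so that $|b|=1$. Until Section 3.5 the kernel is known, and we choose the unit of length so that $\gamma=1$.

An instance $(f,x^A,x^-)$ has *size at most $S$* if

$$
\begin{gathered}
D,\ m,\ \|a_j-x^A\|,\ \|x^--x^A\|\le S,\qquad \|a_i-a_j\|\ge 1/S\quad(i\ne j),\\
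e^{-S}\le|\alpha_j|\le e^S,\qquad f(x^A)\ge e^{-S},\qquad f(x^-)\le-e^{-S}.
\end{gathered}\tag{2}
$$

Every instance has finite size, and no general-position assumption is made. The adversary knows only the integer bound $S$. Our algorithms may assume that $S$ exceeds an absolute constant, and the adversary may increase it to obtain more precision.

### 2.3 Near-Optimal Evasion

Lowd and Meek allow the number of queries to depend polynomially on the encoded size of the classifier. Nelson et al. allow it to depend only on $D$ and on the number $L_\epsilon$ of binary search steps needed to locate the MAC within a factor $1+\epsilon$. Theorem 6 shows that the latter requirement cannot be met for the family (1). Our bounds therefore depend on the classifier, through $S$ in Theorem 3 and through its description length in Theorem 5.

## 3. Evasion of Gaussian-Kernel SVMs

Put $F=-f/b$, a sum of Gaussians minus $1$. Then

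$$g(x):=e^{\|x\|^2}\left(F(x)+1\right)=\sum_j c_je^{2a_j\cdot x},\qquad c_j=-(\alpha_j/b)\,e^{-\|a_j\|^2}. \tag{3}$$

At any point $y$ of the decision boundary the adversary thus knows the value $g(y)=e^{\|y\|^2}$. Within a plane, these values lie along a curve. We show that they determine $g$ on the whole plane, even among all functions of comparable growth. Finding $g$ then becomes a linear problem.

### 3.1 Rigidity of the Decision Boundary

For $x,y\in\mathbb C^2$ write $x\cdot y=x_1y_1+x_2y_2$ and $x^2=x\cdot x$. Let $|x|$ be the Hermitian norm.

**Theorem 1.** *There are absolute integer constants $P_0$ and $C$ with the following property. Let $P\ge P_0$ be an integer, $n=P^C$ and $r=e^{-P^4}$. Let*

$$F(x)=\sum_{j=1}^m\alpha_je^{-(x-a_j)^2}-1,\qquad a_j\in\mathbb R^2,$$

*where $2\le m\le P$, $|a_j|\le P$, $|a_i-a_j|\ge1/P$ for $i\neq j$, $e^{-P}\le|\alpha_j|\le e^P$ and $|F(0)|\ge e^{-P}$. Let $Q$ be an entire function on $\mathbb C^2$ with*

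$$|Q(x)|\le e^{P(1+|x|)}\quad\text{for }|x|\le P^{104}.$$

*Suppose that $|F|$ and $|Q|$ are both at most $e^{-n^3}$ at $n$ real points $(s_k,h_k)$, where $|s_k|\le P$, $|h_k|\le r/10$, and the $h_k$ are pairwise at least $r/(40n)$ apart. Then $|Q(x)|\le e^{-P}$ for all $x\in\mathbb C^2$ with $|x|\le P$.*

Appendix A contains the proof. Since $e^{x^2}$ grows much faster than $g$, the complex curve $\{F=0\}$ has more sheets than the zero set of $Q$ can contain. The difficulty is to transfer the smallness of $Q$ from one tiny arc to many of these sheets, with only a polynomial loss in the exponent. We do this by following Brownian motion on the curve. The transfer really can fail: for $m=1$ the curve is a disjoint union of conics, and a quadratic polynomial vanishes on the real one.

**Corollary 2.** *If two SVMs $f,f'$ vanish on a common nonempty analytic hypersurface $\Gamma\subset\mathbb R^D$, then $f'=\pm f$.*

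**Proof.** Fix $y\in\Gamma$. Choose generic orthonormal vectors $u,u'$, so that $u$ is transversal to $\Gamma$ and projection to the plane $y+\mathrm{span}(u,u')$ is injective on the union of the two sets of support vectors. Place the origin of this plane on the line $y+\mathbb Ru$, at a point where $F\ne0$. Near $y$, the plane meets $\Gamma$ in a graph $x_1=s(x_2)$.

The exponential sum $Q=e^{x^2}(F-F')$ vanishes on this graph. Theorem 1 applies for every sufficiently large $P$, so $Q\equiv0$. Distinct exponentials are linearly independent, so $F$ and $F'$ have the same support vectors and weights. ∎

### 3.2 $\epsilon$-IMAC Search by Polynomial-Time Extraction

Algorithm 1 works in $D+1$ planes through $x^A$ and $x^-$. In each plane it locates boundary points and fits a polynomial to the known values of $g$. Along an imaginary direction, $g$ is a sum of sinusoids whose frequencies are projections of the support vectors.

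---

**Algorithm 1: Kernel Multi-Line Search** $(x^A,x^-,S)$

1. Translate so that $x^A=0$. Set $P=S^{20}$ and take $n,r$ from Theorem 1.
2. Draw the coordinates of $w_0$ independently and uniformly from $S^{-5}\mathbb Z\cap[-1,1]$. Set $w_d=w_0+S^{-7}\delta_d$ for $1\le d\le D$.
3. For $d=0,\dots,D$, take a plane containing $0$, $x^-$ and $w_d$, with orthonormal coordinates in which $x^-=(\|x^-\|,0)$.
   - **Query.** For $k=1,\dots,n$, set $h_k=kr/(20n)$. Run $4n^3$ steps of binary search between $(0,h_k)$ and $(\|x^-\|,h_k)$. Let $y_k$ be the last point queried.
   - **Fit.** By linear programming, find a real polynomial $\hat g=\sum_{i+l\le n^4}\hat g_{il}x_1^ix_2^l$ with
   $$|\hat g_{il}|\le e^{2S}\frac{(2S)^{i+l}}{i!\,l!},\qquad \left|\hat g(y_k)-e^{\|y_k\|^2}\right|\le\tfrac12e^{-n^3}\quad(1\le k\le n).\tag{4}$$
   - **Decode.** Apply Lemma 15 to $t\mapsto\hat g(\mathrm i\,t\,w_d/2)$, obtaining frequencies $\lambda_{d1}<\dots<\lambda_{dm}$ and amplitudes $c_j$.
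4. Return the vectors $a_j$ with coordinates $S^7(\lambda_{dj}-\lambda_{0j})$, and the weights given by (3). Choose $b=\pm1$ so that $x^A$ is positive.

---

**Theorem 3.** *On every instance of size at most $S$, Algorithm 1 makes $\mathrm{poly}(S)$ membership queries and runs in time polynomial in $S$ and the bit length of $x^A,x^-$. With probability at least $1-1/S$, it returns $m$ and $b$ exactly and every $a_j$ and $\alpha_j$ within $e^{-S^2}$. This remains true if the oracle may err wherever $|f|\le e^{-3n^3}$.*

We prove this in Appendix B.

**Corollary 4.** *With probability at least $1-1/S$, the same queries determine an $\epsilon$-IMAC for every cost $A$ and every $\epsilon>0$ for which one of the following holds:*

1. *the weights and the coordinates of the support vectors are rationals with denominators at most $e^S$; or*
2. *some $\epsilon$-IMAC has score at most $-e^{-S}$.*

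**Proof.** In the first case, continued fractions recover $f$ exactly. In the second, the estimate $\hat f$ is uniformly within $e^{-S}/3$ of $f$. The set $\{\hat f\le-e^{-S}/2\}$ therefore consists of negative instances and contains an $\epsilon$-IMAC. A minimizer of $A$ over it is an $\epsilon$-IMAC. ∎

The final minimization uses no queries. It is the problem faced by an adversary who has been handed the classifier, and we make no claim about its running time.

### 3.3 Search with the Optimal Number of Queries

If only queries are counted, the quantitative conditions (2) can be dropped for finitely described classifiers.

**Theorem 5.** *Let $\mathcal H$ be any set of $N$ SVMs satisfying $f(x^A)>0>f(x^-)$. A deterministic strategy identifies an unknown $f\in\mathcal H$ with $\lceil\log_2N\rceil$ queries, all on one line. No deterministic strategy uses fewer in the worst case.*

**Proof.** The common zero set of two distinct members is real-analytic, so it is a countable union of analytic submanifolds. By Corollary 2 and the sign condition, each has dimension at most $D-2$. Hence almost every line parallel to $x^--x^A$ avoids all these sets. Choose such a translate of the segment $[x^A,x^-]$, close enough that every member keeps its signs at the endpoints.

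Each member has finitely many zeros on this segment, and no two members share one. Let $\mathcal H'$ be the set of members consistent with the answers so far. Along the segment, the number of members of $\mathcal H'$ that are positive passes from $|\mathcal H'|$ to $0$ in steps of at most one. Some point therefore has exactly $\lfloor|\mathcal H'|/2\rfloor$ positive members, and querying it leaves at most $\lceil|\mathcal H'|/2\rceil$ candidates.

The lower bound holds because each answer is one bit. ∎

In particular, for SVMs with $B$-bit descriptions in any fixed encoding, $B$ queries determine an $\epsilon$-IMAC for every cost and every $\epsilon$. Unlike Theorem 3, this statement does not bound the precision of the queries.

### 3.4 Lower Bound

The size $S$ bounds distances themselves, not their bit lengths. For real weights this cannot be avoided. Neither can the need for an oracle that is accurate to polynomially many bits.

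**Theorem 6.** *Fix an unweighted $\ell_p$ cost with $p\ge1$, a number $\epsilon>0$ and an integer $S\ge2(1+\epsilon)D+6$. There is a set of instances of size at most $S$ on which any randomized algorithm that finds an $\epsilon$-IMAC with probability at least $1/2$ needs*

$$\min\{2^{D-2}-1,\ (S-4)^2-8\}$$

*queries in the worst case. If the oracle may err wherever $|f|\le2e^{-(S-4)^2}$, the algorithm needs $2^{D-1}-1$ queries.*

See Appendix C for the proof. In these instances the MAC lies between $1$ and $S$. Taking $S=2^D$ with $\epsilon$ fixed gives $L_\epsilon=O(\log D)$, so no bound polynomial in $D$ and $L_\epsilon$ alone is possible.

### 3.5 Special Cases

**Lack of a Known Kernel Width.** It is enough to guess $\gamma$ to inverse-polynomial accuracy, as we verify in Appendix B.

**Corollary 7.** *Suppose (2) holds and $\gamma\in[1/S,S]$ is unknown. With polynomially many queries and in polynomial time, one can compute a list of SVMs such that, with probability at least $1-1/S$, one entry has all its parameters, including $\gamma$, within $e^{-S^2}$ of those of $f$. One further query per entry gives an $\epsilon$-IMAC under either condition of Corollary 4, where the first condition now also applies to $\gamma$.*

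**Covert Search.** Algorithm 1 uses $x^A$ only as a positive instance, and any other positive instance satisfying (2) can replace it. The queries then depend on neither the adversary's target nor its cost.

## 4. General Kernel Classifiers

Both the bias and the choice of kernel matter. Without them the score can factor, so that one factor produces the visible boundary while another conceals an island.

**Theorem 8.** *Fix an unweighted $\ell_p$ cost with $p\ge1$ and any $\epsilon>0$. Finding an $\epsilon$-IMAC with probability at least $1/2$ requires $2^{D-1}-1$ queries in the worst case on each of the following:*

1. *a set of $2^D$ Gaussian-kernel classifiers with $b=0$, each having at most $4D+2$ support vectors, all integral and of norm at most $2$;*
2. *a set of $2^D$ classifiers for the kernel $(1+x\cdot a)^3$.*

This is also proved in Appendix C. By Theorem 5, $D$ queries suffice for any $2^D$ Gaussian-kernel SVMs with nonzero bias. Thus the dimension of the feature space does not govern the difficulty of evasion: it is $O(D^3)$ for the cubic kernel and infinite for the Gaussian.

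## 5. Conclusions and Future Work

The labels of a Gaussian-kernel SVM with nonzero bias reveal its support vectors and weights in polynomial time. An adversary with membership queries can consequently evade it as cheaply as one who knows the model. When only queries count, each label can be made to reveal a full bit of the model.

Algorithm 1 is not a practical attack. The exponent in its running time is enormous, and it needs unrestricted queries to a precise oracle. Theorem 6 shows that imprecision near the boundary can restore exponential hardness, which suggests studying it as a defense.

Several questions remain. Can the query count of Theorem 5 be approached in polynomial time? Can the running time depend only logarithmically on the inverse separation of the support vectors? Which other kernels, such as the Laplacian and Matérn kernels, have rigid boundaries?

## References

L. Ahlfors and L. Sario. *Riemann Surfaces*. Princeton University Press, 1960.

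D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

B. Biggio, I. Corona, D. Maiorca, B. Nelson, N. Šrndić, P. Laskov, G. Giacinto, and F. Roli. Evasion attacks against machine learning at test time. In *ECML PKDD*, 2013.

N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, and A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. In *EUROCRYPT*, 2025.

V. Chandrasekaran, K. Chaudhuri, I. Giacomelli, S. Jha, and S. Yan. Exploring connections between active learning and model extraction. In *USENIX Security*, 2020.

D. Coman and E. Poletsky. Transcendence measures and algebraic growth of entire functions. *Inventiones Mathematicae*, 170:103–145, 2007.

B. Davis. Brownian motion and analytic functions. *Annals of Probability*, 7:913–932, 1979.

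A. Grigor'yan. Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. *Bulletin of the AMS*, 36:135–249, 1999.

A. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. In *STOC*, 2010.

B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

D. Lowd and C. Meek. Adversarial learning. In *KDD*, 2005.

B. Nelson, B. I. P. Rubinstein, L. Huang, A. D. Joseph, S. J. Lee, S. Rao, and J. D. Tygar. Query strategies for evading convex-inducing classifiers. arXiv:1007.0484, 2010. Journal version in *JMLR*, 13:1293–1332, 2012.

F. Tramèr, F. Zhang, A. Juels, M. K. Reiter, and T. Ristenpart. Stealing machine learning models via prediction APIs. In *USENIX Security*, 2016.

## Appendix A. Proof of Theorem 1

Throughout, $P$ is sufficiently large and implied constants are absolute. The exponent $C\ge10$ is fixed at the end. Define

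$$R=P^{104},\qquad z_j(x)=-(x-a_j)^2,\qquad t_j=\alpha_je^{z_j},\qquad \Delta=\max_j\operatorname{Re}z_j.$$

Let $V=\{x\in\mathbb C^2:\sum_jt_j(x)=1\}$ be the zero set of $F$. The hypotheses give

$$\Delta\ge-2P\ \text{ on }V,\qquad z_i-z_j=2(a_i-a_j)\cdot x+|a_j|^2-|a_i|^2. \tag{5}$$

**Lemma 9.** *Let $\phi$ be holomorphic near the disc $|s|\le10\rho$, with $|\phi|\le\Lambda$ on that disc. Suppose $|\phi|\le\eta$ at $k\ge1$ points of the disc $|s|\le\rho$ that are pairwise at least $\delta\rho$ apart, where $\delta\le1$. Then $|\phi|\le k(2/\delta)^k\eta+4^{-k}\Lambda$ for $|s|\le\rho$.*

**Proof.** The first term bounds the Lagrange interpolant. Hermite's contour formula bounds the remainder by $\frac{10}9(2/9)^k\Lambda\le4^{-k}\Lambda$. ∎

We first pass from the $n$ given points to a continuum of points of $V$.

**Lemma 10.** *Let $M=n/P^3$. For every complex $x_2$ with $|x_2|\le r/10$, there is an $x_1$ with $|x_1|\le3P$ such that $x\in V$ and $|Q(x)|\le e^{-M}$.*

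**Proof.** We use the minimum modulus theorem (Levin, 1996, Lecture 11). It states that if $\phi$ is entire and $|\phi(0)|=1$, then

$$\log|\phi(s)|\ge-O(1)\log\max_{|s'|=2e\varrho}|\phi(s')|$$

for $|s|\le\varrho$, outside discs whose radii sum to at most $\varrho/10$.

We have $|F(x)|\le e^{2P+|x|^2}$. Applying the theorem to $F(s,0)/F(0)$ with $\varrho=3P$ gives $\rho\in[2P,3P]$ such that $|F(s,0)|\ge2e^{-P^3}$ on $|s|=\rho$. By Cauchy's estimate, $|F(s,x_2)-F(s,0)|\le e^{-P^3}$ on this circle whenever $|x_2|\le r$.

By Rouché's theorem, the number $\mu$ of zeros $\sigma_1,\dots,\sigma_\mu$ of $F(\cdot,x_2)$ in $|s|<\rho$ is the same for all these $x_2$. Jensen's formula gives $\mu=O(P^2)$. The minimum principle, applied to the zero-free quotient, gives

$$|F(s,x_2)|\ge e^{-P^3}(6P)^{-\mu}\prod_i|s-\sigma_i|\ge e^{-2P^3}\prod_i|s-\sigma_i|\qquad(|s|\le\rho).$$

Evaluating at $(s_k,h_k)$ shows that $\mu\ge1$ and that some $\sigma_i(h_k)$ is within $e^{-2n^2}$ of $s_k$. At that zero $|Q|\le e^{-n^2}$, again by Cauchy's estimate.

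The function $N(x_2)=\prod_iQ(\sigma_i(x_2),x_2)$ is symmetric in the zeros, and hence holomorphic near $|x_2|\le r$. It is bounded by $e^{P^5}$, and by $e^{P^5-n^2}$ at each $h_k$. Lemma 9 yields

$$|N(x_2)|\le e^{P^5}\left(n(8n)^ne^{-n^2}+4^{-n}\right)\le e^{-n}\qquad(|x_2|\le r/10).$$

One of its $\mu\le P^3$ factors is therefore at most $e^{-M}$ in modulus. ∎

Let $\Sigma$ be the normalization of $V\cap\{|x|<R\}$. It is a Riemann surface, possibly disconnected, on which $x_1,x_2$ are bounded holomorphic functions. We use the following standard facts (Ahlfors and Sario, 1960; Grigor'yan, 1999).

- Each component has a symmetric Green function $G(x,y)$. It is the least positive superharmonic function with a logarithmic pole at $y$, and it increases with the domain. We set $G=0$ between components. A subharmonic function bounded above by a Green potential is nonpositive.
- Brownian motion on $\Sigma$ is strong Markov and almost surely leaves every compact set. Bounded harmonic functions of it are martingales. If $h\ge0$ is superharmonic on a region, then $h$ reaches the level $\lambda$ before the motion leaves that region with probability at most $h(\text{start})/\lambda$. We call this the *maximal inequality*.

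Let $K\subset\Sigma$ be the compact set where $|x_1|\le3P$, $|x_2|=r/10$ and $|Q|\le e^{-M}$. By Lemma 10, $K$ carries a probability measure $\nu$ under which $x_2$ is uniform on its circle. Put

$$U(x)=\int G(x,y)\,d\nu(y).$$

**Lemma 11.** *On $\Sigma$ we have $\log|Q|\le P^{106}-MU/(2P^4)$.*

**Proof.** Minimality of $G$ gives $G(x,y)\le\log(2R/|x_2-y_2|)$. Averaging over the circle gives $U\le\log(20R/r)\le2P^4$.

The function $\psi=\min\{M,\ P^{106}-\log|Q|\}$ is nonnegative and superharmonic, and it equals $M$ near $K$. Also, $U$ is harmonic off $K$. Hence $\max\{MU/(2P^4)-\psi,\,0\}$ vanishes near $K$ and is subharmonic on all of $\Sigma$. It is bounded by a Green potential, so it is zero. ∎

It remains to find many sheets on which $U$ is at least inverse-polynomial. Call $y\in V$ *regular* if $P^2\le|y|\le R/2$ and $\sum_j|t_j(y)|\le3$.

**Lemma 12.** *Let $y$ be regular, and use real orthonormal coordinates in which $|y_1|\ge|y|/4$. Then the smooth part of $V$ contains a holomorphic graph through $y$ over the disc $|x_2-y_2|<P^{-2}$. On this "sheet", $|x_1-y_1|\le5P^{-2}$ and $z_j=z_j(y)+O(1/P)$ for all $j$. The sheet contains every point of $V$ within $1/R$ of $y$.*

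**Proof.** For $|u|\le10P^{-2}$ put $E(u)=\sum_jt_j(y)e^{2a_j\cdot u}$. Then $E=1+O(P|u|)$ and $\nabla E=O(P)$. We have $\sum_jt_j(y+u)=e^{-\Phi(u)}$, where

$$\Phi(u)=2y\cdot u+u^2-\log E(u)=2y\cdot u+O(P|u|),\qquad\nabla\Phi=2y+O(P).$$

If $|u_2|\le P^{-2}$ and $|u_1|=5P^{-2}$, the term $2y_1u_1$ is larger in modulus than the rest of $\Phi$. Rouché's theorem gives a unique zero $u_1$ inside this circle, and it depends holomorphically on $u_2$. At this zero,

$$z_j(y+u)-z_j(y)=2a_j\cdot u-\log E(u)=O(1/P).$$

Finally, if $y+u\in V$ and $|u|\le1/R$, then $\Phi(u)\in2\pi\mathrm i\mathbb Z$ and $|\Phi(u)|<2$. Hence $\Phi(u)=0$. ∎

Let $q>0$ be a parameter. Call a regular point $y$ *faint* if $U(y)\le q$. We next find a distant point at which very large terms $t_j$ cancel, and from which faint points are rarely visited.

**Lemma 13.** *There is an $x^*\in\Sigma$ with $\Delta(x^*)=P^{100}$ and $P^{88}\le|x^*|\le P^{103}$ from which Brownian motion hits a faint point with probability $O(R^8q)$.*

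**Proof.** Start Brownian motion from $\nu$. The faint points are covered by $O(R^8)$ balls of radius $1/R$ centered at faint points. Let $y$ be such a center. Comparison with the Green function of its sheet gives $G(\cdot,y)\ge\log(R/P^2)\ge1$ on the part of $\Sigma$ in its ball. By the maximal inequality and the symmetry of $G$, the ball is hit with probability at most $U(y)\le q$. Thus a faint point is hit with probability $O(R^8q)$.

Stop the motion when $\Delta=P^{100}$ or $|x|=P^{103}$. We bound the probabilities of three events.

*(a) $\Delta$ reaches $P^{100}$ before $|x|$ reaches $P^{98}$.* For $|x|\le P^{98}$, (5) shows that the harmonic function $\operatorname{Re}z_1+5P^{99}$ is at least $\Delta+2P\ge0$. It is at most $6P^{99}$ on $K$. The event has probability at most $6/P$.

*(b) The motion stops with $|x|=P^{103}$.* Suppose $|z_1|,|z_2|\le P^{101}$ at a point $x$. By (5), the component of $x$ along $a_1-a_2$ has modulus at most $2P^{102}$. The bound on $z_1$ then controls the other component, giving $|x|\le10P^{102}$. So on this event, $|z_1|$ or $|z_2|$ exceeds $P^{101}$ at the stopping point. The function

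$$\operatorname{Re}\sqrt{2P^{100}-z_1}+\operatorname{Re}\sqrt{2P^{100}-z_2}$$

is positive and harmonic on $\{\Delta<2P^{100}\}$. It is $O(P^{50})$ on $K$ and $\Omega(P^{50.5})$ at such a stopping point. The event has probability $O(P^{-1/2})$.

*(c) After reaching $P^{98}$, $|x|$ falls to $P^{88}$ before reaching $P^{103}$.* The superharmonic function $\log(P^{103}/|x|)$ bounds this probability by $5/15$.

With probability at least $1/2$ none of these events occurs, and the stopping point has the stated values of $\Delta$ and $|x|$. By the strong Markov property, from some such point the probability of hitting a faint point is $O(R^8q)$. ∎

Put $T=|x^*|$. Fix an index $j^*$ attaining $\Delta(x^*)$, and write $z=z_{j^*}$. Then

$$\left||\operatorname{Re}x^*|^2-|\operatorname{Im}x^*|^2\right|=\left|\operatorname{Re}(x^*\cdot x^*)\right|\le P^{100}+2PT+P^2=o(T^2).$$

After a real rotation we may therefore assume that $\operatorname{Re}x^*=(t,0)$ with $t\ge2T/3$. The rotation affects neither Lemmas 11–13 nor the conclusion of the theorem. Write

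$$x=x^*+(\xi,\zeta),\qquad v(x)=z(x)-\mathrm i\operatorname{Im}z(x^*).$$

**Lemma 14.** *There is an absolute constant $C_1$ such that the following holds with $q=P^{-C_1}R^{-9}$. For every real $\beta$ with $|\beta|\le P^{140}$, some regular point that is not faint satisfies*

$$|\xi|\le P^{60},\qquad|\operatorname{Re}\zeta|\le P^5,\qquad|\operatorname{Im}\zeta|\le P^6,\qquad|\operatorname{Im}v-\beta|<P^7.$$

**Proof.** *Step 1: two walls of regular points.* Let $|\xi|\le P^{60}$ and $|\operatorname{Re}\zeta|\le P^5$. For $i\ne j$ and $d=a_i-a_j$, (5) gives

$$\log|t_i/t_j|=c_{ij}+2d_1(t+\operatorname{Re}\xi)+2d_2\operatorname{Re}\zeta,\qquad|c_{ij}|\le2P^2,$$

with $c_{ij}$ constant. If $|d_1|t\ge P^7$, this expression always has modulus at least $P$. Otherwise $|2d_1\operatorname{Re}\xi|\le1$ and $|d_2|\ge1/(2P)$. The modulus is then at least $P$ unless $\operatorname{Re}\zeta$ lies in a fixed interval of length $4P^2$.

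These intervals have total length at most $2P^4$, so we can choose $\theta_-\in[-P^5,-1]$ and $\theta_+\in[1,P^5]$ outside all of them. Define the box

$$\mathcal B=\{|\xi|\le P^{60},\ \ \theta_-\le\operatorname{Re}\zeta\le\theta_+,\ \ |\operatorname{Im}\zeta|\le P^6\}.$$

On its *walls* $\operatorname{Re}\zeta=\theta_\pm$, one term $t_j$ exceeds every other in modulus by a factor of at least $e^P$. Since the terms sum to $1$ on $V$, every point of $V$ on a wall is regular. In particular, $\operatorname{Re}v\le P+2<P^7$ at such points.

*Step 2: a lower bound on $\operatorname{Re}v$.* Let $d=a_j-a_{j^*}$. Since $\operatorname{Re}(z_j-z)\le0$ at $x^*$, we have $2d_1t\le P^2$. Hence $\operatorname{Re}(z_j-z)\le3P^2+4P^6$ throughout $\mathcal B$. With (5), this gives

$$\operatorname{Re}v>-P^7\quad\text{on }V\cap\mathcal B. \tag{6}$$

*Step 3: steering toward height $\beta$.* Consider the planar domain

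$$\Omega=\{\operatorname{Re}v>P^7,\ |v|<P^{141}\}\ \cup\ \{-P^7<\operatorname{Re}v<2P^7,\ |\operatorname{Im}v-\beta|<P^7\}.$$

Let $\omega$ be the harmonic measure in $\Omega$ of its leftmost side, where $\operatorname{Re}v=-P^7$. Comparison with a square gives $\omega(\mathrm i\beta)\ge1/4$. The polygonal path through $\mathrm i\beta$, $P^{140}+\mathrm i\beta$, $P^{140}$ and $P^{100}$ is covered by a Harnack chain of $O(\log P)$ discs. Since $v(x^*)=P^{100}$, we obtain

$$\omega(v(x^*))\ge P^{-C_1}$$

for an absolute constant $C_1$, which does not depend on $q$.

Run Brownian motion from $x^*$ until it reaches $\partial\mathcal B$ or $v$ leaves $\Omega$. By (6), if $v$ leaves $\Omega$ it does so at a point where $\omega$ has boundary value $0$. Optional stopping shows that, with probability at least $P^{-C_1}$, the motion reaches $\partial\mathcal B$ with $v\in\Omega$.

*Step 4: locating the exit.* On the face $|\xi|=P^{60}$,

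$$|v-v(x^*)|\ge2tP^{60}-O(TP^6+P^{120})\ge P^{148},$$

so $v\notin\Omega$ there.

The harmonic function $\operatorname{Re}\cos(\zeta/P^5)$ equals $1$ at $x^*$ and is at least $\cos(1)\cosh(\operatorname{Im}\zeta/P^5)$ on $\mathcal B$. The faces $|\operatorname{Im}\zeta|=P^6$ are therefore reached with probability at most $4e^{-P}$.

A faint point is reached with probability $O(R^8q)=O(P^{-C_1}/R)$.

So with positive probability the motion reaches a wall at a point that is not faint and has $v\in\Omega$. At that point $\operatorname{Re}v<P^7$, which forces $|\operatorname{Im}v-\beta|<P^7$. ∎

**Proof of Theorem 1.** Fix $C$ so that $Mq\ge P^{117}$. If $y$ is regular and not faint, then $U$ is harmonic on its sheet, because $K\subset\{|x|\le4P\}$. Harnack's inequality gives $U\ge q/3$ on the part of the sheet where $|x_2-y_2|\le P^{-2}/2$. By Lemma 11,

$$|Q|\le e^{-P^{111}}\quad\text{on that part of the sheet.} \tag{7}$$

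Apply Lemma 14 to all multiples $\beta$ of $4P^7$ in its range. This gives at least $P^{132}$ points $y$ whose $v$-values are pairwise at least $2P^7$ apart. Each satisfies $|y_1|\ge|y|/4$. Their second coordinates lie in a rectangle that is covered by $O(P^{15})$ discs of radius $P^{-2}/4$. One such disc $\mathcal D$ contains the second coordinates of $k=P^{110}$ of the points.

Fix $x_2\in\mathcal D$. The corresponding sheets give $k$ points $(x_1,x_2)$ of norm at most $2T$ at which (7) holds. By Lemma 12, their $v$-values are at least $1$ apart. Since $|\partial v/\partial x_1|\le5T$ for $|x_1|\le2T$, their first coordinates are at least $1/(5T)$ apart. Also, $|Q|\le e^{P^{105}}$ for $|x|\le22T$. Lemma 9 with $\rho=2T$ gives

$$|Q(x)|\le k(20T^2)^ke^{-P^{111}}+4^{-k}e^{P^{105}}\le e^{-P^{110}}\qquad(|x_1|\le2T,\ x_2\in\mathcal D).$$

Finally, fix $x_1$ and apply Hadamard's three-circles theorem in $x_2$, about the center of $\mathcal D$, with radii $P^{-2}/4$, $3T$ and $6T$. The inner circle receives weight $\log2/\log(24TP^2)\ge1/P$. Hence

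$$\log|Q(x)|\le-P^{109}+P^{105}\le-P\qquad(|x_1|\le2T,\ |x_2|\le T).$$

This region contains the ball $|x|\le P$. ∎

## Appendix B. Proof of Theorem 3 and Corollary 7

**Lemma 15.** *Let $\phi(t)=\sum_{j=1}^mc_je^{\mathrm i\lambda_jt}$, where $m\le S$ and the $c_j$ are real with $e^{-2S^2}\le|c_j|\le e^S$. Suppose the $\lambda_j\in[-S^2,S^2]$ are pairwise at least $S^{-5}/3$ apart. Given a polynomial within $e^{-S^{20}}$ of $\phi$ on $[-S^{18},S^{18}]$, one can compute in polynomial time the number $m$, each $\lambda_j$ within $e^{-S^4}$, and each $c_j$ with relative error at most $e^{-S^4}$.*

**Proof.** Let $\kappa=S^8$ and

$$H(s)=\frac1{2\kappa\sqrt\pi}\int_{\mathbb R}\phi(t)e^{-\mathrm ist-t^2/(4\kappa^2)}\,dt=\sum_jc_je^{-\kappa^2(s-\lambda_j)^2}.$$

Truncate the integral to $|t|\le S^{18}$, substitute the given polynomial, and expand the exponential to polynomially many terms. This computes $H(s)$ within $e^{-S^{19}}$ for $|s|\le2S^2$.

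If $s$ is at least $S^{-6}$ from every $\lambda_j$, then $|H(s)|\le e^{2S-S^4}$. If $|s-\lambda_j|\le2S^{-6}$, the terms other than the $j$-th total at most $e^{2S-S^6/16}\le e^{-S^5}$.

Scan the grid $\kappa^{-1}\mathbb Z\cap[-2S^2,2S^2]$, and keep the points where the computed $|H|$ is at least $e^{-3S^2}$. The grid point nearest each $\lambda_j$ is kept, and every kept point is within $S^{-6}$ of some $\lambda_j$. The kept points thus form $m$ well-separated clusters.

Let $s$ be a kept point near $\lambda_j$, so that $\kappa|s-\lambda_j|\le S^2$. At $s$, $s+1/\kappa$ and $s+2/\kappa$, the $j$-th term has modulus at least $e^{-8S^2}$. We therefore know it at these points with relative error $O(e^{8S^2-S^5})$. The ratio of its second value to its first is $\exp(2\kappa(\lambda_j-s)-1)$. This determines $\lambda_j$, and then $c_j$, to the stated accuracy. ∎

**Proof of Theorem 3.**

*Projections.* Each difference $a_i-a_j$ has a coordinate of modulus at least $S^{-3/2}$. Conditioning on the other coordinates of $w_0$ shows that $|w_0\cdot(a_i-a_j)|<S^{-5}$ with probability at most $2S^{-7/2}$. With probability at least $1-1/S$ this happens for no pair, and we assume so.

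Put $\lambda_{dj}=a_j\cdot w_d$. Since $|\lambda_{dj}-\lambda_{0j}|\le S^{-6}$, these numbers are $S^{-5}/2$-separated for each $d$, and their order does not depend on $d$.

The restriction of $F$ to the $d$-th plane is a planar sum of Gaussians minus $1$. Its centers are the projections of the $a_j$, which are $S^{-6}/2$-separated because $\|w_d\|\le S$. Its weights have moduli in $[e^{-S-S^2},e^S]$, and $|F(0)|\ge e^{-S}$. It therefore satisfies the hypotheses of Theorem 1 with $P=S^{20}$.

*Queries.* The function $F$ is $e^{2S}$-Lipschitz on $\mathbb R^D$, so the endpoints of each search have the labels of $x^A$ and $x^-$. Each search ends with oppositely labeled points at distance at most $S2^{-4n^3}$. Hence $|F(y_k)|\le e^{-2n^3}$. This holds even if the oracle errs where $|f|\le e^{-3n^3}$ and each query is rounded by at most $e^{-4n^3}$.

*Fitting.* Since $\sum_j|c_j|\le Se^S\le\frac12e^{2S}$, the Taylor coefficients of $g$ are dominated by half of those of

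$$\mathcal M(x)=e^{2S}\exp\left(2S(x_1+x_2)\right).$$

At $y_k$, the terms of $g$ of degree above $n^4$ total at most $3^{-n^4}\mathcal M(3S,3S)\le e^{-n^4}$. Moreover, $|g(y_k)-e^{\|y_k\|^2}|\le e^{2S^2-2n^3}$. So the Taylor polynomial of $g$ satisfies (4) with a factor of two to spare. This slack allows us to replace the data by rationals with polynomially many bits and to find a solution of (4) in polynomial time.

For any solution $\hat g$, the difference $Q=\hat g-g$ satisfies

$$|Q(x)|\le2\mathcal M(|x_1|,|x_2|)\le e^{P(1+|x|)},\qquad|Q(y_k)|\le e^{-n^3}.$$

Theorem 1 gives $|\hat g-g|\le e^{-S^{20}}$ on the complex ball of radius $S^{20}$.

*Decoding.* By (3), $g(\mathrm i\,t\,w_d/2)=\sum_jc_je^{\mathrm i\lambda_{dj}t}$, so Lemma 15 applies. Sorting matches the frequencies correctly across the planes. The identities

$$a_j\cdot\delta_d=S^7(\lambda_{dj}-\lambda_{0j}),\qquad-\alpha_j/b=c_je^{\|a_j\|^2}$$

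then give the parameters of $F$ within $e^{-S^3}$. Since $|F(x^A)|\ge e^{-S}$, the estimate also determines $b=-\operatorname{sign}F(x^A)$. The number of queries is $4(D+1)n^4$. ∎

**Proof of Corollary 7.** Given a guess $\gamma'\in[1/S,S]$, multiply all lengths by $\sqrt{\gamma'}$. Then (2) holds with $S^2$ in place of $S$. We rename this bound $S$ and put $P=S^{20}$. Try a geometric grid of guesses with ratio $1+P^{-208}$, abandoning any run that fails or exceeds its time bound. For one guess, the rescaled width is $\gamma=1+\delta$ with $|\delta|\le P^{-208}$. For that guess, in each plane,

$$g(x):=e^{x^2}(F(x)+1)=e^{-\delta x^2}\sum_jc_je^{2\gamma a_j\cdot x},\qquad c_j=-(\alpha_j/b)e^{-\gamma\|a_j\|^2}.$$

The preceding proof needs two changes.

First, bound the coefficients in (4) by those of

$$\mathcal M(x)=e^{2S}\exp\left(3S(x_1+x_2)+P^{-208}x^2\right).$$

The feasibility argument is unchanged. The new quadratic term has modulus at most $4$ for $|x|\le2P^{104}$. Theorem 1 therefore applies in the variable $\sqrt\gamma\,x$, and gives $|\hat g-g|\le e^{-P}$ for $|x|\le P/2$.

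Second, the transform in Lemma 15 becomes

$$H(s)=\frac{\kappa'}\kappa\sum_jc_je^{-\kappa'^2(s-\gamma\lambda_{dj})^2},\qquad\frac1{\kappa'^2}=\frac1{\kappa^2}-\delta\|w_d\|^2.$$

Since $\kappa'/\kappa=1+O(P^{-207})$, the same estimates isolate each term at three consecutive grid points. The second difference of the logarithm of its modulus is $-2(\kappa'/\kappa)^2$. Separation of the frequencies forces $\|w_d\|\ge S^{-6}/4$, so this determines $\delta$ within $e^{-S^4}$. The first difference and the value then give $\gamma\lambda_{dj}$ and $c_j$ as before.

For evasion, compute the proposal of Corollary 4 for each entry of the list, query it, and return the cheapest proposal that is labeled negative. ∎

## Appendix C. Proof of Lower Bounds

Let $x^A=0$, and let $S\ge2(1+\epsilon)D+6$ be an integer. For $v\in\{-1,1\}^D$, let the *island* $I_v$ be the closed Euclidean unit ball about $2v$. The islands are disjoint.

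In each construction below, the classifier indexed by $v$ labels $2v$ negative, so its MAC is at most $2D$. Its negative instances outside $I_v$ have $x_1\ge S-2$, and hence cost more than $2(1+\epsilon)D$. Every $\epsilon$-IMAC therefore lies in $I_v$.

Choose $v$ uniformly. By averaging over the algorithm's random choices, it suffices to consider a deterministic algorithm with $N$ queries. We use the following observation.

$(\ast)$ *If the answers outside $I_v$ agree with a reference labeling that does not depend on $v$, then the success probability is at most $(N+1)2^{-D}$.*

Indeed, the run coincides with the run against the reference labeling until it first enters $I_v$. The queries and output of the reference run meet at most $N+1$ islands.

**Proof of Theorem 6.** Let $x^-=S\delta_1$, draw $\alpha$ uniformly from $[2,3]$, and put

$$f_\alpha(x)=1-\alpha e^{-\|x-x^-\|^2},\qquad f_{v,\alpha}(x)=f_\alpha(x)-2e^{-\|x-2v\|^2},\qquad\tau=2e^{-(S-4)^2}.$$

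The instances $f_{v,\alpha}$ have size at most $S$.

Suppose $x\notin I_v$ and $f_{v,\alpha}(x)\le0$. Since $2/e<3/4$, we have $e^{-\|x-x^-\|^2}\ge1/12$. Hence $x_1\ge S-2$ and $2e^{-\|x-2v\|^2}\le\tau$. It follows that, outside $I_v$, the labels of $f_{v,\alpha}$ and $f_\alpha$ can differ only where

$$e^{-\|x-x^-\|^2}\ge1/12\quad\text{and}\quad0<f_\alpha(x)\le\tau. \tag{8}$$

Where they do differ, $|f_{v,\alpha}|\le\tau$. An oracle that may err at such points can answer according to $f_\alpha$ outside $I_v$, and $(\ast)$ gives the second claim.

Now let the oracle be exact. For fixed $x$, condition (8) has probability at most $12\tau$ over $\alpha$. The algorithm's decision tree has fewer than $2^N$ query points. If none of them satisfies (8), the argument for $(\ast)$ applies. The success probability is therefore at most

$$(N+1)2^{-D}+12\tau\,2^N.$$

If this is at least $1/2$, one of the two terms is at least $1/4$, which gives the first claim. ∎

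**Proof of Theorem 8.** Let $x^-=(S+1)\delta_1$. For the first part, take

$$f_v(x)=e^{-\|x\|^2}\left(e^{2S}-e^{2x_1}\right)\left(\sum_{d=1}^D\cosh(2x_d-4v_d)-D-1\right).$$

Expanding the product gives a linear combination of the functions $e^{-\|x-a\|^2}$ with

$$a\in\{0,\delta_1\}+\{0,\pm\delta_1,\dots,\pm\delta_D\},$$

and with no bias. For the second part, take

$$f_v(x)=(S-x_1)\left(\|x-2v\|^2-1\right).$$

This is a kernel expansion because the functions $(1+x\cdot a)^3$ span the polynomials of degree at most three.

In both cases the last factor is negative at $2v$ and positive outside $I_v$. Outside $I_v$, the label is therefore positive exactly when $x_1<S$, and $(\ast)$ completes the proof. ∎
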